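# Iterative Connecting Probability Estimation from a Random Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative neighborhood averaging estimates the connecting probabilities of a network by alternately selecting similar vertices and averaging over them. Qin, Yu and Li (2021) reported that it works from random neighborhoods and performs like an oracle that knows the true ones. Neither claim has been proved. We show that their algorithm, as printed, stops at a nearly constant matrix when started at random, and that two changes repair it. The repaired iteration runs in polynomial time, uses no spectral step or sample splitting, and satisfies an oracle inequality for every probability matrix. Its mean squared error has the minimax Lipschitz rate for finite-rank and smoothly embedded graphons. It is within a factor $n^\epsilon$ of that rate for almost every perturbation, in an explicit finite-dimensional family, of an arbitrary Lipschitz graphon. It also reaches the oracle benchmark, up to a logarithm, for graphons that jump along unknown curves. A kernel version reaches the minimax rate from an uninformative start down to logarithmic degree.

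## 1 Introduction

An observed network contains one binary observation for each pair of vertices. Estimating the probabilities behind these observations is a basic step in denoising and link prediction. Under the graphon model, the probabilities are the values of an unknown function at unobserved vertex positions.

For Lipschitz graphons on $[0,1]$, the minimax mean squared error is $\log n/n$, attained by exhaustive search (Gao et al., 2015). Neighborhood smoothing attains $(\log n/n)^{1/2}$ (Zhang et al., 2017). Singular value thresholding attains $n^{-2/3}$ (Xu, 2018), which to our knowledge is the best published polynomial-time guarantee for this class. Faster rates have needed extra structure, such as monotone degrees (Chan and Airoldi, 2014) or a matching distance assumed to be informative (Feng, 2023). Low-degree polynomial estimators cannot attain the minimax rate over the whole class (Luo and Gao, 2024).

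Qin et al. (2021) propose iterative connecting probability estimation (ICE), which recomputes the neighborhoods from the current estimate. They bound the error of an oracle by $(n^{-3}\log n)^{1/4}$, and their simulations suggest that ICE approaches this oracle from a random start. Their theorem on improving an estimate needs an accurate initial value and a squared gap larger than $n^{-3/4}$ between each vertex and its non-neighbors. A fixed Lipschitz graphon has no such gap, since some non-neighbor lies at squared distance $O(\log n/n)$. The multi-layer extension of Guo et al. (2026) also uses a warm start.

We ask whether such an iteration can reach the oracle without being given a good starting point, and prove the following.

- The printed algorithm fails from a random start (Proposition 1).
- A repaired iteration satisfies an oracle inequality from that start, for every probability matrix and at every round (Theorem 1).
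- It attains the rate stated by Qin et al., and with changing neighborhood sizes the minimax rate, under generic conditions on a Lipschitz graphon (Theorem 2). In particular, an arbitrarily small random perturbation reduces the computational gap to a factor $n^\epsilon$.
- Repeated rounds resolve discontinuities (Theorem 3) and, with kernel weights, sparse networks (Theorem 4).

The closest result we know on random initialization concerns variational inference with two communities (Sarkar et al., 2021). One-step two-sided averaging is studied by Sadhukhan et al. (2024), and sparse finite-rank models by Borgs et al. (2017). Graf et al. (2024) and Janssen et al. (2026) exploit sharp boundaries under monotonicity assumptions, which we do not make.

Several tools are borrowed. Balanced neighborhoods are the $b$-matchings of Jebara et al. (2009). Landa et al. (2021) observed that doubly stochastic normalization cancels heteroskedastic noise. Our compactness argument uses the similarity distance of Lovász and Szegedy (2010), and our perturbation argument follows the idea of Sauer et al. (1991).

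## 2 Framework

Let $P\in[0,1]^{n\times n}$ be symmetric with zero diagonal. We observe a symmetric matrix $A$ with independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i\le j$. In the graphon model, $P_{ij}=f(\xi_i,\xi_j)$ for $i\ne j$, with independent latent variables $\xi_i$.

Write $M_i$ for row $i$ of a matrix $M$, viewed as a column vector. Let $\langle u,v\rangle_n=n^{-1}u^\top v$, with norm $\|\cdot\|_n$. Put $\eta=(\log n/n)^{1/2}$. For a vertex set $G$, define
$$\mathrm{MSE}_G(\widehat P)=n^{-2}\sum_{i,j\in G}(\widehat P_{ij}-P_{ij})^2,$$
and omit $G$ when it contains every vertex.

The true vertex distance is $d^*_{ii'}=\|P_i-P_{i'}\|_n^2$. The oracle averages over the $s$ nearest vertices in this distance. Let $r_i(s)$ be the $s$-th smallest of $d^*_{i1},\dots,d^*_{in}$, and set
$$R(s)=n^{-1}\sum_i r_i(s).$$
Our oracle benchmark is $R(s)+s^{-2}$: the mean squared radius of the oracle neighborhoods plus the variance of an average of $s^2$ entries.

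## 3 Methodology

### 3.1 Balanced Iterative Estimation

Sets $S_1,\dots,S_n$ of size $s$ define an averaging matrix $W_{ii'}=s^{-1}\mathbb I(i'\in S_i)$. We allow $i\in S_i$. The sets are *balanced* if each vertex belongs to exactly $s$ of them.

Let $\mathcal B_s$ be the polytope of doubly stochastic matrices with entries at most $1/s$. By integrality of network flows, its extreme points are the balanced averaging matrices. Step 3 below is therefore a minimum-cost flow problem.

**Algorithm 1** Balanced iterative estimation

**Input:** $A$; sizes $s_0\ge1$ and $s_1,s_2,\ldots\ge2$, all at most $n/2$.

1. Draw $n$ independent uniform subsets of $[n]$ of size $s_0$. Let $W_0$ be their averaging matrix. Repeat steps 2–4 for $t=1,2,\dots$
2. Compute $d_{ii'}=\|W_{t-1}(A_i-A_{i'})\|_n^2$.
3. Choose balanced sets of size $s_t$ minimizing $\sum_i\sum_{i'\in S_i}d_{ii'}$. Let $W_t$ be their averaging matrix.
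4. Set $\widehat P^{(t)}=W_tAW_t^\top$.

### 3.2 Own-row Distances versus Two-sided Distances

Step 4 is the averaging formula of ICE. The first change is in step 2. ICE compares rows of $WAW^\top$, so it represents vertex $i$ by the edges of its current neighbors. Under a random start, these have no relation to $i$.

**Proposition 1** *Run Algorithm 1 of Qin et al. (2021) from their random start, with $\log n\ll s\ll n$ and ties broken at random. With probability tending to one, every entry of $\widehat P^{(0)}$ and $\widehat P^{(1)}$ is within $o(1)$ of the edge density of $A$. If that density is bounded below, the algorithm stops at this nearly constant matrix for every fixed stopping threshold.*

This concerns the printed algorithm and its stopping rule. We draw no conclusion about the implementation behind their simulations.

Our step 2 keeps the vertex's own row and smooths only across columns. Random neighborhoods then act as a random projection, which retains information about row distances. Noise adds an offset of the form $\sigma_i+\sigma_{i'}$ to these distances. The second change, balance, removes its effect, because every vertex is selected equally often.

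### 3.3 Two-stage Neighborhood Selection

Let $p$ be the latent dimension and $s=\lceil n^{1/(p+1)}\rceil$. To reach the minimax rate we use
$$(s_0,s_1,s_2,s_3)=(s,\ s,\ \lfloor n/k\rfloor,\ s).\tag{1}$$
In the first stage, small neighborhoods find the coarse geometry. In the second, large neighborhoods give distances with little noise, from which the final neighborhoods are selected.

### 3.4 Sparse Networks

Suppose that $A_{ij}\sim\mathrm{Bernoulli}(\rho P_{ij})$ with $\rho$ known, and put $\Delta=n\rho$. When $\Delta\ll\sqrt n$, most pairs of vertices have no common neighbor. We then use smooth weights, which amplify a weak signal over many rounds.

**Algorithm 2** Kernel iteration for sparse networks

**Input:** $A$; $\rho$; any $V_0$ with $n^{-1}I\preceq V_0\preceq I$ and $\operatorname{tr}V_0\le4$.

1. Put $h=(\log\Delta)^{-1/2}$. For a matrix $V$, define $d_{ii'}(V)=\rho^{-2}\|V^{1/2}(A_i-A_{i'})\|_n^2$.
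2. For $t=1,\dots,\lceil\log_2n\rceil$, set
$$(V_t)_{ii'}=a_ia_{i'}\big[\exp\{-d_{ii'}(V_{t-1})/(2h)\}+h\big],$$
where the positive Sinkhorn factors $a_i$ make $V_t$ doubly stochastic.
3. Using the distances of the last $V_t$, select balanced sets of size $\lceil n(\log\Delta/\Delta)^{1/2}\rceil$ as in Algorithm 1. Return $\widehat P=WAW^\top/\rho$.

One admissible start is $V_0=n^{-1}I+(1-n^{-1})n^{-1}\mathbf 1\mathbf 1^\top$, which does not depend on the data.

## 4 Theoretical Properties

Our first result makes no structural assumption. It identifies the vertices for which coarse neighborhoods already give accurate distances. Fix a large absolute constant $C_0$.

**Definition 1** *For $\kappa\in(0,1]$, vertex $i$ is $\kappa$-resolvable if, for every $i'$, some $\phi\in[-1,1]^n$ satisfies*
$$|\phi_j-\phi_{j'}|\le\|P_j-P_{j'}\|_n+C_0\eta\quad\text{for all }j,j',$$
$$\langle P_i-P_{i'},\phi\rangle_n\ge\kappa\|P_i-P_{i'}\|_n-C_0\eta .$$
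*Let $G_\kappa$ be the set of these vertices.*

No gap between neighbors and non-neighbors is involved. Define
$$\varepsilon(s,s')=\eta^2+\min\Big\{\frac1s,\ \frac{\eta}{\sqrt s}+\eta^2\log n+\frac1{ss'}\Big\},$$
$$e_1=s_0\{R(s_1)+\eta^2\}+\eta,\qquad e_t=R(s_t)+\varepsilon(s_{t-1},s_t)\ \ (t\ge2),\qquad b_t=e_1+\dots+e_t .$$

**Theorem 1** *There are absolute constants $C,n_0$ such that, for $n\ge n_0$ and every $P$, Algorithm 1 satisfies the following with probability at least $1-1/n$, simultaneously for all $t$ and $\kappa$.*

*(i) $\mathrm{MSE}(\widehat P^{(t)})\le C(b_t+s_t^{-2})$.*

*(ii) If $t\ge2$ and $\kappa^2\ge Cb_{t-1}$, then*
$$\mathrm{MSE}_{G_\kappa}(\widehat P^{(t)})\le C\Big\{\frac{R(s_t)+\varepsilon(s_{t-1},s_t)}{\kappa^2}+\frac1{s_t^2}\Big\}.$$

In (ii), earlier errors need only be small compared with $\kappa^2$. They do not enter the bound. The term $\varepsilon$ bounds the cost of selecting neighborhoods from the data that are then averaged.

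We next show that resolvability is generic.

**Assumption 1** *The $\xi_i$ are uniform on a finite union $\Omega$ of disjoint closed boxes in $\mathbb R^p$, and $f$ is a fixed Lipschitz graphon on $\Omega\times\Omega$.*

This includes every fixed piecewise Lipschitz graphon in the sense of Zhang et al. and Qin et al., after shifting its pieces apart. Write $f_x=f(x,\cdot)\in L^2(\Omega)$. The row map $x\mapsto f_x$ is differentiable almost everywhere by Rademacher's theorem. Put
$$\psi_n=n^{-2/(p+1)}+\log n/n.$$
For $p=1$ this is the minimax rate. For $p\ge2$ it is the Lipschitz regression rate with the latent positions observed.

Choose polynomials $\phi_1,\phi_2,\dots$ that are orthonormal in $L^2(\Omega)$ and orthogonal to the coordinate functions. For $\theta\in(\mathbb R^p)^K$, define
$$f^\theta(x,y)=f(x,y)+\sum_{l=1}^K\big\{\theta_l^\top x\,\phi_l(y)+\theta_l^\top y\,\phi_l(x)\big\}.$$

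**Theorem 2** *Under Assumption 1, run Algorithm 1 with the sizes (1). Each conclusion holds with probability tending to one. Constants may depend on the graphon.*

*(a) Suppose that $f$ has finite rank, or that the row map is $C^1$ and injective with everywhere injective derivative. With $k=\lceil\log n\rceil$, we have $\mathrm{MSE}(\widehat P^{(3)})\le C\psi_n$.*

*(b) Suppose only that, for almost every $x$, either the derivative of the row map at $x$ is injective or $f_x$ is an isolated point of the set of rows. With the same $k$, for every $\epsilon>0$ there is a set $G$ of at least $(1-\epsilon)n$ vertices with $\mathrm{MSE}_G(\widehat P^{(3)})\le C_\epsilon\psi_n$.*

*(c) Let $f$ be arbitrary, with values in $(0,1)$. Fix $\epsilon\in(0,1)$, $K=\lceil50p/\epsilon\rceil$ and $k=\lceil n^{\epsilon/2}\rceil$. For Lebesgue-almost every $\theta$ near zero, networks generated by $f^\theta$ satisfy $\mathrm{MSE}(\widehat P^{(3)})\le n^\epsilon\psi_n$.*

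*If $p=1$ and all sizes instead equal $\lceil(n\log n)^{1/2}\rceil$, then (a) and (b) hold at every round $2\le t\le\sqrt n$, with $(n^{-3}\log n)^{1/4}$ in place of $\psi_n$.*

The last statement gives the rate that Qin et al. state for the oracle, at their neighborhood size, for a computable estimator started at random.

Theorem 2 uses only a few rounds. For a graphon with a moving jump, nearby rows differ mainly on a short interval, and the vertices are not resolvable for any fixed $\kappa$. Each round must then sharpen the distances used by the next.

**Assumption 2** *The $\xi_i$ are uniform on $[0,1]$, distinct points have distinct rows in $L^2$, and*
$$f(x,y)=f_0(x,y)+\sum_{l=1}^Jf_l(x,y)\,\mathbb I\{y>c_l(x)\}$$
*off the curves $y=c_l(x)$. The functions $f_l$ are Lipschitz and the $c_l:[0,1]\to\mathbb R$ are bi-Lipschitz. For each $x$, some $c_l(x)$ lies in $(0,1)$, differs from the other $c_{l'}(x)$, and satisfies $f_l(x,c_l(x))\ne0$.*

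**Theorem 3** *Under Assumption 2, let all sizes equal $\lceil(n\log n)^{1/3}\rceil$. With probability tending to one,*
$$\mathrm{MSE}(\widehat P^{(t)})\le C\big\{2^{-t}+n^{-2/3}(\log n)^{1/3}\big\}\qquad\text{for all }t\ge1 .$$

Here the oracle benchmark is of order $s/n+s^{-2}$, whose minimum is $n^{-2/3}$. The iteration reaches it, up to a logarithm, without being told where the jumps are.

**Theorem 4** *Suppose that Assumption 1 holds with $p=1$, that $A_{ij}\sim\mathrm{Bernoulli}(\rho P_{ij})$, and that $\Delta=n\rho\ge\log n$. Then statements (a) and (b) of Theorem 2 hold for the output of Algorithm 2, from every admissible $V_0$, with $\log\Delta/\Delta$ in place of $\psi_n$.*

This is the sparse minimax rate. The guarantee for singular value thresholding on Lipschitz graphons is $\Delta^{-2/3}$ (Xu, 2018). All proofs are in the appendix.

## 5 Examples

Stochastic block models have finite rank, so Theorem 2(a) applies. It also applies to the full-rank ridge $f(x,y)=1-|x-y|$. The row derivative is $\operatorname{sign}(y-x)$, which is nonzero and continuous in $L^2$.

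For any Lipschitz $f$, the function $f(x,y)+t\,x^\top y$ satisfies the condition in (b) for all but countably many $t$. Indeed, at each point of differentiability, at most $p$ values of $t$ make the derivative non-injective. The measures of the exceptional sets therefore sum over $t$ to at most $p$.

Theorem 3 covers band graphons, equal to one Lipschitz function on $|x-y|\le w<1/2$ and to a strictly smaller one outside. Neither function needs to be monotone.

## 6 Conclusions

Iterated neighborhood averaging can reach oracle and minimax rates from a random start, provided that each vertex is represented by its own edges and the neighborhoods are balanced.

The results concern this modified algorithm. They control its error and do not assert that the selected sets eventually stop changing. The minimax rate is not claimed uniformly over all Lipschitz graphons, which the low-degree bounds suggest is impossible in polynomial time. We report no simulations. It remains open whether ordinary nearest neighbors can replace balanced ones.

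## Appendix

Constants $c,C$ may change between lines, and $n$ is large. We write $E=A-\mathbb E(A\mid P)$, and $\|M\|$ for the operator norm. Besides the Hoeffding and Bernstein inequalities, we use two concentration results.

- If $x$ has independent centered coordinates bounded by one, then $|x^\top Mx-\mathbb Ex^\top Mx|\le C(\|M\|_F\sqrt u+\|M\|u)$ with probability at least $1-2e^{-u}$ (Hanson–Wright; Rudelson and Vershynin, 2013).
- If the edge probabilities are at most $\rho$ and $n\rho\ge\log n$, then $\|E\|\le C\sqrt{n\rho}$ with probability at least $1-n^{-3}$ (Lei and Rinaldo, 2015, Theorem 5.2).

### A Four Lemmas

For doubly stochastic $W$, positive semidefinite $V$ and symmetric $M$, define
$$\mathcal E_M(W,V)=\frac1n\sum_{i,i'}W_{ii'}\|V^{1/2}(M_i-M_{i'})\|_n^2=\frac2{n^2}\operatorname{tr}\{(I-W)MVM\}.$$
Let $D(W)=\mathcal E_P(W,I)$. In Algorithm 1, put $V_t=W_t^\top W_t$. Then $W_t$ minimizes $\mathcal E_A(\cdot,V_{t-1})$ over $\mathcal B_{s_t}$. For $t\ge1$, the matrix $V_t$ belongs to $\mathcal B_{s_t}$ and satisfies $0\preceq V_t\preceq I$.

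**Lemma 1** *For $s\ge2$, some $W^*\in\mathcal B_s$ has all diagonal entries equal to $1/s$ and satisfies $D(W^*)\le8R(s)$.*

*Proof.* We use the greedy rule of Mettu and Plaxton (2003), in the metric $\sqrt{d^*}$. Scan the vertices in increasing order of $r_i=r_i(s)$. Make $i$ a center if it is farther than $2\sqrt{r_i}$ from all earlier centers. The closed balls of radius $\sqrt{r_i}$ around the centers are disjoint, and each contains at least $s$ vertices. Every $j$ is within $2\sqrt{r_j}$ of a center scanned no later than $j$.

Assign each ball to its center, and each remaining $j$ to such a nearby center. Suppose that $j$ lies in the ball of center $i$ and $r_j<r_i$. An earlier center is then within $\sqrt{r_i}+2\sqrt{r_j}$ of $i$, so $r_i<4r_j$. Hence every $j$ has squared distance at most $4r_j$ from its center.

Uniform averaging within the resulting cells has $D\le8R(s)$, because $D$ is twice the within-cell variance. In a cell of size $N\ge s$, replace the uniform weights by $1/s$ on the diagonal and $(s-1)/\{s(N-1)\}\le1/N$ elsewhere. This does not increase $D$. ∎

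**Lemma 2 (random start)** *With probability at least $1-n^{-2}$, $D(W_1)\le Ce_1$.*

*Proof.* Fix $i\ne i'$ and let $g=A_i-A_{i'}$, with mean entry $\bar g$. Given $A$, the coordinates of $W_0g$ are $\bar g+Z_j$. The $Z_j$ are independent, centered and sub-Gaussian with variance proxy $1/s_0$. Their variance is $v(\|g\|_n^2-\bar g^2)$, where
$$v=\frac{n-s_0}{s_0(n-1)}\in\Big[\frac1{2s_0},\frac1{s_0}\Big].$$
Concentration of the averages of $Z_j$ and $Z_j^2$ gives, for all pairs,
$$d_{ii'}/v=\|g\|_n^2+(v^{-1}-1)\bar g^2+O(\sqrt{s_0}\,\eta|\bar g|+\eta).$$
Complete the square if $s_0\ge2$, and use $|\bar g|\le1$ if $s_0=1$. This yields
$$\|g\|_n^2-C\eta\le d_{ii'}/v\le\|g\|_n^2+Cs_0\bar g^2+C\eta .$$
By Hoeffding's inequality, with $\sigma_i=\|E_i\|_n^2$,
$$\|g\|_n^2=d^*_{ii'}+\sigma_i+\sigma_{i'}+O(\eta),\qquad\bar g^2\le2d^*_{ii'}+C\eta^2 .$$
The offsets contribute $2n^{-1}\sum_i(1-W_{ii})\sigma_i$ to the objective divided by $v$. Over $\mathcal B_{s_1}$, this contribution is smallest at the matrix $W^*$ of Lemma 1. Comparing $W_1$ with $W^*$ proves the claim. ∎

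The next two lemmas hold for all neighborhood systems at once. This is what allows the same edges to be reused in every round.

**Lemma 3 (selection)** *With probability at least $1-n^{-2}$, the following holds for all $s,s'\ge2$ and every balanced $W$ of size $s$. If $V=W^\top W$ and $W'$ minimizes $\mathcal E_A(\cdot,V)$ over $\mathcal B_{s'}$, then*
$$\mathcal E_P(W',V)\le C\{R(s')+\varepsilon(s,s')\}.$$

*Proof.* The quantity $\mathcal E_M^{1/2}$ is a seminorm in $M$, and $\mathcal E_E(\cdot,V)\le4\|E/n\|^2\operatorname{tr}V$. Comparison with $W^*$ gives, for any $0\preceq V\preceq I$,
$$\mathcal E_P(W',V)\le C\{R(s')+\|E/n\|^2\operatorname{tr}V\}.\tag{2}$$
Since $\operatorname{tr}V=n/s$, this proves the bound with $1/s$.

For the other bound, we express $V$ as a mixture of matrices from a small family. Put $m=\lceil n/s\rceil$. Draw $a_1,\dots,a_m$ independently and uniformly from $[n]$, and let
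$$U=s^{-1}\sum_{b=1}^m\mathbf 1_{S_{a_b}}\mathbf 1_{S_{a_b}}^\top .$$
Write $\mathbb E'$ for expectation over auxiliary draws. Then $V=\alpha\,\mathbb E'U$ with $\alpha=n/(ms)\le1$.

By balance, two independently drawn sets have expected intersection $s^2/n$. Thus $\mathbb E'\|U\|_F^2\le m+m^2s/n\le3m$. Also, $\|U\|$ is at most the largest number of draws covering one vertex. Each such count is binomial with mean at most two, so $\mathbb E'\|U\|\le C\log n$. As $W$ varies, $U$ takes at most $n^{2n}$ values.

For a permutation matrix $\pi$, let $q_M=\|(I-\pi)MU^{1/2}\|_F^2$. Then
$$q_A=q_P+2\langle(I-\pi)E,(I-\pi)PU\rangle_F+2\operatorname{tr}(EUE)-2\operatorname{tr}(\pi EUE).$$
There are at most $e^{4n\log n}$ triples $(s,\pi,U)$, and we take a union bound over them. By Hoeffding's inequality, the linear term is bounded in absolute value by
$$C(n\log n\,\|U\|\,q_P)^{1/2}\le q_P/2+Cn\log n\,\|U\|.$$
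The last trace is a quadratic form whose matrix has Frobenius norm at most $2\sqrt n\|U\|_F$ and operator norm at most $2\|U\|$. Its mean lies between zero and $\operatorname{tr}\pi\operatorname{tr}U+\operatorname{tr}(\pi U)$. By Hanson–Wright,
$$|\operatorname{tr}(\pi EUE)|\le\operatorname{tr}\pi\operatorname{tr}U+\operatorname{tr}(\pi U)+Cn\sqrt{\log n}\,\|U\|_F+Cn\log n\,\|U\|.$$

By Birkhoff's theorem, any $B\in\mathcal B_{s'}$ is the mean of a random permutation matrix, which we take independent of $U$. Average the preceding bounds and multiply by $\alpha/n^2$. Since $\operatorname{tr}B\operatorname{tr}V+\operatorname{tr}(BV)\le2n^2/(ss')$, we obtain
$$\big|\mathcal E_A(B,V)-\mathcal E_P(B,V)-2n^{-2}\operatorname{tr}(EVE)\big|\le\tfrac12\mathcal E_P(B,V)+C\Big(\frac\eta{\sqrt s}+\eta^2\log n+\frac1{ss'}\Big).$$
Apply this to $B=W'$ and $B=W^*$. The trace term cancels, and $\mathcal E_P(W^*,V)\le8R(s')$. ∎

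**Lemma 4 (averaging)** *Let the edge probabilities be at most $\rho$. With probability at least $1-n^{-2}$, every balanced $W$ of every size $s\le n/2$ satisfies*
$$\|WEW^\top\|_F^2\le C\min\{H,\ \rho H+H^2/s^2\},$$
*where $m=\lceil n/s\rceil$ and $H=m^2+n\log(m+1)$.*

*Proof.* Draw $m$ sets as in Lemma 3. Let $S'_b$ consist of the vertices covered by draw $b$ and by no other draw. Given $a_b$, each vertex of $S_{a_b}$ survives with the same probability $(1-s/n)^{m-1}\ge1/4$. Conditional Jensen's inequality gives
$$V=W^\top W\preceq16\,\mathbb E'\Big[s^{-1}\sum_b\mathbf 1_{S'_b}\mathbf 1_{S'_b}^\top\Big].$$
The expression $\operatorname{tr}(VEV'E)$ is increasing in each positive semidefinite argument. Hence
$$\|WEW^\top\|_F^2=\operatorname{tr}(VEVE)\le256\max\sum_{b,b'}\big(s^{-1}\mathbf 1_{S'_b}^\top E\,\mathbf 1_{S''_{b'}}\big)^2,$$
where the maximum is over two families of $m$ disjoint sets of size at most $s$. There are at most $(m+1)^{2n}$ such pairs of families.

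Bound the Euclidean norm using a $1/2$-net of the unit sphere, of size at most $5^{m^2}$. Each net point gives a linear form in the independent entries of $E$. Its coefficients are at most $2/s$ in absolute value, and their squares sum to at most two. A union bound controls all these forms by $C\sqrt H$ using Hoeffding's inequality, and by $C(\sqrt{\rho H}+H/s)$ using Bernstein's inequality. ∎

### B Proof of Theorem 1

Work on the events of Lemmas 2–4. Write
$$WAW^\top-P=WEW^\top+(WP-P)+W(PW^\top-P).$$
Jensen's inequality, the bound $\|W\|\le1$ and Lemma 4 give, for every $G$,
$$\mathrm{MSE}_G(WAW^\top)\le\frac6n\sum_{i\in G}\sum_{i'}W_{ii'}d^*_{ii'}+C(s^{-2}+\eta^2).\tag{3}$$

We have $I-W^\top W\preceq2I-W-W^\top$, because the difference is $(I-W)^\top(I-W)$. Thus $D(V_1)\le2D(W_1)$. For $t\ge2$,
$$D(V_t)=\mathcal E_P(V_t,V_{t-1})+\mathcal E_P(V_t,I-V_{t-1})\le2\mathcal E_P(W_t,V_{t-1})+D(V_{t-1}).$$
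Lemmas 2 and 3 now give $D(V_t)\le Cb_t$. The same decomposition gives
$$D(W_t)\le\mathcal E_P(W_t,V_{t-1})+2D(V_{t-1})\le Cb_t.$$
Together with (3), this proves (i).

For (ii), let $V=V_{t-1}$, $i\in G_\kappa$ and $g=P_i-P_{i'}$. The vector $\phi$ of Definition 1 satisfies
$$\|(I-V)\phi\|_n^2\le\langle\phi,(I-V)\phi\rangle_n=\frac1{2n}\sum_{j,j'}V_{jj'}(\phi_j-\phi_{j'})^2\le D(V)+C_0^2\eta^2\le\frac{\kappa^2}4 .$$
Therefore
$$\kappa\|g\|_n-C_0\eta\le\langle g,V\phi\rangle_n+\langle g,(I-V)\phi\rangle_n\le\|V^{1/2}g\|_n+\frac\kappa2\|g\|_n .$$
It follows that $d^*_{ii'}\le C\kappa^{-2}(\|V^{1/2}g\|_n^2+\eta^2)$. Average with the weights $W_t$, and apply Lemma 3 and (3). ∎

### C Proof of Theorem 2

**From graphons to matrices.** Let $\mathcal Tu(y)=\langle f_y,u\rangle$ and $T=P/n$. Fix a pair of vertices, and put $g=P_i-P_{i'}$ and $u=f_{\xi_i}-f_{\xi_{i'}}$. Condition on the latent variables involved, apply the Hoeffding and Bernstein inequalities, and take a union bound. With probability $1-O(n^{-2})$, uniformly in $i,i',j$,
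$$\|g\|_n=\|u\|+O(\eta),\qquad(Tg)_j=\mathcal Tu(\xi_j)+O(\eta),\qquad\|Tg\|_n=\|\mathcal Tu\|+O(\eta).\tag{4}$$
In the same way, empirical inner products of $g$ with finitely many fixed functions bounded by one are within $O(\eta)$ of their integrals. These constants are absolute and determine $C_0$.

If $Tg\ne0$, the vector $\phi_j=\langle P_j,Tg\rangle_n/\|Tg\|_n$ is admissible in Definition 1, and $\langle g,\phi\rangle_n=\|Tg\|_n$. Let $\Sigma(x)$ be the set of unit vectors $(f_{x'}-f_x)/\|f_{x'}-f_x\|$ with $f_{x'}\ne f_x$. By (4), vertex $i$ is $\kappa$-resolvable whenever
$$\inf_{u\in\Sigma(\xi_i)}\|\mathcal Tu\|\ge\kappa.\tag{5}$$

The operator $\mathcal T$ is injective on the closed span of the rows. Indeed, $\mathcal Tu$ is continuous, so $\mathcal Tu=0$ makes $u$ orthogonal to every row. Thus $\|\mathcal Tu\|$ is bounded away from zero on every precompact set of these unit vectors.

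**Resolvability in (a).** For finite rank, $\bigcup_x\Sigma(x)$ lies in a finite-dimensional sphere. In the $C^1$ case, take any convergent sequence of pairs $(x,x')$. If the limits differ, the unit secants converge. If they agree, a subsequence of the secants converges to a unit tangent vector. So the union is again precompact, and (5) holds for all vertices with one $\kappa>0$.

**Resolvability in (b).** Write $F$ for the row map and $JF$ for its Jacobian. The area formula (Kirchheim, 1994) states that, for measurable $S\subseteq\Omega$,
$$\int_SJF(x)\,dx=\int\#\{S\cap F^{-1}(y)\}\,d\mathcal H^p(y).$$
Let $B$ contain the boundary of $\Omega$ and all points where the derivative does not exist or is not injective. Taking $S=B$ shows that $F(B)$ lies in a Borel set $Z$ with $\mathcal H^p(Z)=0$. Taking $S=F^{-1}(Z)$ shows that almost every $x\notin B$ has $F(x)\notin F(B)$.

Fix such an $x$, and let $x'\to x^*$. If $F(x^*)\ne F(x)$, the unit secants converge. Otherwise $x^*\notin B$, and a subsequence converges to a unit tangent vector at $x^*$. Hence $\Sigma(x)$ is precompact. It is also precompact when $f_x$ is isolated.

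The infimum in (5) is therefore positive almost everywhere. Choose $\kappa$ so that (5) fails with probability less than $\epsilon/2$. Then $|G_\kappa|\ge(1-\epsilon)n$ with probability tending to one.

**Resolvability in (c).** By the choice of the polynomials,
$$\langle f^\theta_x-f^\theta_{x'},\phi_l\rangle=\langle f_x-f_{x'},\phi_l\rangle+\theta_l^\top(x-x').$$
Draw $\theta$ uniformly from a small cube, and put $w=n^{-5/K}$. For fixed $x\ne x'$, the inequality
$$\max_{l\le K}|\langle f^\theta_x-f^\theta_{x'},\phi_l\rangle|\ge w|x-x'|\tag{6}$$
fails with probability at most $(Cw)^K=O(n^{-5})$. Let $q_n(\theta)$ be the conditional probability that it fails for some sampled pair. Then $\mathbb E\sum_nq_n(\theta)<\infty$, so $q_n(\theta)\to0$ for almost every $\theta$.

When (6) holds for all sampled pairs, their population row distances are at least $w|\xi_j-\xi_{j'}|$. By (4), the vectors $(\pm cw\,\phi_l(\xi_j))_j$ are admissible in Definition 1 for a small constant $c$. Using (6) again and the Lipschitz property, every vertex is $\kappa$-resolvable with $\kappa=c'w^2=c'n^{-10/K}$.

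**Rates.** Binomial concentration gives $R(s)\le C\{(s/n)^{2/p}+1/n\}$ for $s\gg\log n$. For the sizes (1),
$$b_2\le C\{n^{-1/(p+1)}\log n+k^{-2/p}\},\qquad e_3+s_3^{-2}\le C(\psi_n+k/n).$$
In each of the three cases $b_2=o(\kappa^2)$, and Theorem 1(ii) gives the stated bound. For (c), this uses $20/K\le0.4\epsilon/p$.

For $p=1$ and constant size $\lceil(n\log n)^{1/2}\rceil$, we have $e_1=o(1)$ and $e_t\le C(n^{-3}\log n)^{1/4}$ for $t\ge2$. Thus $b_t=o(1)$ uniformly for $t\le\sqrt n$, which proves the last statement. ∎

### D Proof of Theorem 3

The row map is continuous, so (4) and the injectivity of $\mathcal T$ remain valid. With probability tending to one, every interval of length $w$ contains at most $Cn(w+\eta^2)$ of the points $\xi_j$. Every subinterval of $[0,1]$ of length $w\ge C\eta^2$ contains at least $cnw$ of them. In particular,
$$d^*_{ii'}\le C(|\xi_i-\xi_{i'}|+\eta^2),\qquad e_t\le Cn^{-2/3}(\log n)^{1/3}\quad(t\ge2).\tag{7}$$

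Let $L_t=n^{-1}\sum_{i,i'}(W_t)_{ii'}|\xi_i-\xi_{i'}|$. Lemma 2 gives $D(W_1)=o(1)$. Since the row map is continuous and injective on a compact set, $L_1=o(1)$. We claim that, whenever $L_t$ is below a small constant,
$$L_{t+1}\le L_t/2+Ce_{t+1}.\tag{8}$$
The theorem follows from (8) by induction, using (3) and (7).

**Local displacement.** Put $V=V_t$ and $u_j=\sum_{j'}V_{jj'}|\xi_j-\xi_{j'}|$. The triangle inequality gives $n^{-1}\sum_ju_j\le2L_t$. Define
$$M_i=\sum_{l=1}^J\Big(\sup_{w\ge\eta^2}\frac1{nw}\sum_{j:\,|\xi_j-c_l(\xi_i)|\le w}\sqrt{u_j}\Big)^2 .$$
Divide the line into intervals of length $\eta^2$. Each contains $O(n\eta^2)$ of the points $\xi_j$, and also of the points $c_l(\xi_i)$, because $c_l$ is bi-Lipschitz. The Hardy–Littlewood maximal operator is bounded on $\ell^2(\mathbb Z)$. Applying this to the interval sums of $\sqrt{u_j}/(n\eta^2)$, and then using Cauchy–Schwarz, gives
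$$n^{-1}\sum_iM_i\le C_1L_t.\tag{9}$$

Set $\gamma=1/(2C_1)$. Fix a pair of vertices, and write $r=|\xi_i-\xi_{i'}|$, $g=P_i-P_{i'}$ and $Q=\|V^{1/2}g\|_n^2$. It suffices to prove
$$r\le C(Q+\eta^2)+\gamma M_i.\tag{10}$$
Averaging (10) with the weights $W_{t+1}$ then gives (8), by (9) and Lemma 3. The inequality is immediate if $r\le C\eta^2$. Let $r_0$ be a small constant, chosen below.

**Distant pairs.** If $r\ge r_0$, compactness and (4) give $\|Tg\|_n\ge c(r_0)>0$. The argument in Appendix B, with the test vector from Appendix C, gives $\|Tg\|_n\le\sqrt Q+\sqrt{D(V)}$. Since $D(V)\le C(L_t+\eta^2)$ is small, $Q$ is bounded below. This proves (10).

**Nearby pairs.** Suppose that $C\eta^2<r<r_0$. By compactness, we can choose $l$ such that the jump at $c_l(\xi_i)$ has size bounded below, and its location is bounded away from $0$, $1$ and the other jump locations.

For each $k$, let $I_k$ contain the indices $j$ with $\xi_j$ between $c_k(\xi_i)$ and $c_k(\xi_{i'})$. We disregard $j=i,i'$, which contribute $O(1/n)$ to the inner products below. The set $I_l$ has at least $cnr$ elements, on which $g$ has one sign and magnitude at least $c$. Outside all the $I_k$, we have $|g_j|\le Cr$.

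Put $w=C_2(r+M_i)$, and let $\chi_j=\mathbb I\{|\xi_j-c_l(\xi_i)|\le w\}$. First suppose that $w\le w_0$, a small constant. Markov's inequality gives $1-(V\chi)_j\le\sqrt{2u_j/w}$ on $I_l$, and $(V\chi)_j\le\sqrt{2u_j/w}$ on the other $I_k$. Moreover, $n^{-1}\sum_j(V\chi)_j\le Cw$. Hence
$$|\langle g,V\chi\rangle_n|\ge cr-Cr\sqrt{M_i/w}-Crw-C/n\ge cr/2,$$
once $C_2$ is large and $w_0$ is small. Cauchy–Schwarz now gives
$$r^2\le CQ\,\langle\chi,V\chi\rangle_n\le CQ(r+M_i),$$
which implies (10).

Finally, choose $r_0\le\min(1,\gamma)w_0/(2C_2)$. If $w>w_0$, then $M_i\ge w_0/(2C_2)$. Thus $r\le\gamma M_i$, and (10) holds again. ∎

### E Proof of Theorem 4

Put $\widehat T=A/(n\rho)$, and work on the event $\|\widehat T-T\|\le C\Delta^{-1/2}$. For $V\succeq0$, define
$$N_V(u)=\inf\{B:\ |\langle u,v\rangle_n|\le B\|V^{1/2}v\|_n\text{ for all }v\}.$$
Equivalently, $N_V(u)$ is the least $\|w\|_n$ such that $u=V^{1/2}w$.

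Consider one update from $V$ to $V^+$. Let $Q_{ii'}=a_ia_{i'}e^{-d_{ii'}/(2h)}$, and let $M$ be the diagonal matrix of the row sums of $Q$. Gaussian kernels are positive semidefinite, so $0\preceq Q\preceq V^+\preceq I$.

**Step 1: the added constant carries little weight.** Put $\alpha=\sum_ia_i$. The row sums give $h\alpha a_i\le1\le2\alpha a_i$. Hence $\alpha^2\ge n/2$ and $\operatorname{tr}V^+\le4/h^2$. This trace bound therefore holds at every round.

Call vertex $i$ exceptional if $\|V^{1/2}E_i/\rho\|_n^2>h/16$. By Markov's inequality, the fraction $\omega$ of exceptional vertices satisfies
$$\omega\le C\operatorname{tr}V/(\Delta h)\le C/(\Delta h^3).$$
Using their latent positions, split the other vertices into $N\le Ch^{-1/2}$ groups within which $d_{ii'}\le h$. In each group $S$, the row sums give $(\sum_{i\in S}a_i)^2\le2|S|$. Thus
$$\alpha\le\sqrt{2Nn}+\omega n/(h\alpha),$$
and consequently
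$$n^{-1}\operatorname{tr}(I-M)=h\alpha^2/n\le2hN+2\omega=o(1).$$
Since $\|(I-M)T\|_F^2\le n^{-1}\operatorname{tr}(I-M)$, there is $\zeta=o(1)$ such that $\|M\widehat T-T\|\le\zeta$ at every round.

**Step 2: an amplification inequality.** We claim that
$$N_{V^+}(M\widehat Tu)\le\|\widehat Tu\|_n+\sqrt h\,N_V(u).\tag{11}$$
Write $u=V^{1/2}w$, $\theta=w/\sqrt n$ and $X_i=V^{1/2}A_i/(\rho\sqrt n)$. Then $|X_i-X_{i'}|^2=d_{ii'}$, and $z=\widehat Tu$ has coordinates $\theta^\top X_i$.

Let $Y\sim N(0,I/h)$ and $F_v=\sum_jv_ja_je^{\mathrm iY^\top X_j}$. Then $\mathbb E|F_v|^2=v^\top Qv$. Differentiating the Gaussian characteristic function gives
$$v^\top(M-Q)z=-\mathrm ih\,\mathbb E\big[(\theta^\top Y)F_v\overline{F_{\mathbf 1}}\big],$$
$$\mathbb E\big[(\theta^\top Y)^2|F_{\mathbf 1}|^2\big]=\sum_{j,j'}Q_{jj'}\Big\{\frac{|\theta|^2}h-\frac{(z_j-z_{j'})^2}{h^2}\Big\}\le\frac{n|\theta|^2}h .$$
By Cauchy–Schwarz, $|v^\top(M-Q)z|\le(v^\top Qv)^{1/2}\sqrt{hn}\,|\theta|$. Also $|v^\top Qz|\le(v^\top Qv)^{1/2}\|z\|_2$. Adding these bounds and using $Q\preceq V^+$ proves (11).

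**Step 3: iteration.** Fix $\kappa$ as in Appendix C. Since $\|T\|_F\le1$, at most $64/\kappa^2$ eigenvalues of $T$ have modulus at least $\kappa/8$. There are therefore $\lambda\in[\kappa/8,\kappa/4]$ and $\gamma=c\kappa^3$ such that no modulus lies in $(\lambda-\gamma,\lambda)$. Let $\mathcal U$ be the span of the eigenvectors with modulus at least $\lambda$, and $\Pi$ its orthogonal projection.

We construct linear maps $\Theta_t:\mathcal U\to\mathcal U^\perp$ satisfying
$$\|\Theta_t\|\le\kappa/4,\qquad N_{V_t}(u+\Theta_tu)\le B_t\|u\|_n\quad(u\in\mathcal U).$$
Initially, take $\Theta_0=0$ and $B_0=\sqrt n$. Given $\Theta_t$, put $y=M\widehat T(u+\Theta_tu)$. By Step 1,
$$\|\Pi y\|_n\ge(\lambda-2\zeta)\|u\|_n,\qquad\|(I-\Pi)y\|_n\le\{(\lambda-\gamma)\kappa/4+2\zeta\}\|u\|_n .$$
For large $n$, the map $u\mapsto\Pi y$ is a bijection of $\mathcal U$, and $\Theta_{t+1}:\Pi y\mapsto(I-\Pi)y$ has norm at most $\kappa/4$. By (11), we may take
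$$B_{t+1}=\frac{4+\sqrt h\,B_t}{\lambda-2\zeta}\le\frac8\lambda+\frac{B_t}2 .$$
At the last round, $B_t\le C/\kappa$.

**Step 4: the final estimate.** Let $V$ be the last kernel. For any vector $g$, test against $\Pi g+\Theta_t\Pi g$. This gives
$$\|Tg\|_n\le\|\Pi g\|_n+\lambda\|g\|_n\le\frac C\kappa\|V^{1/2}g\|_n+\frac\kappa2\|g\|_n .$$
For every vertex $i$ satisfying (5), it follows from (4) that
$$d^*_{ii'}\le C_\kappa\{\|V^{1/2}(P_i-P_{i'})\|_n^2+\eta^2\}.$$
Apply (2) to $A/\rho$. The selected system $W$ satisfies
$$\mathcal E_P(W,V)\le C\{R(s)+\operatorname{tr}V/\Delta\}\le C\log\Delta/\Delta .$$
For the chosen $s$, Lemma 4 has $H\le Cn\log\Delta$ and gives
$$(n\rho)^{-2}\|WEW^\top\|_F^2\le C\log\Delta/\Delta .$$
Finally, $\eta^2\le\log\Delta/\Delta$. The decomposition used for (3) completes the proof. ∎

### F Proof of Proposition 1

In the printed algorithm, $S_i$ is a uniform subset of $[n]\setminus\{i\}$ of size $s$. List these sets in random order as $Z_1,\dots,Z_n$, and let $\pi(v)$ be the owner of $Z_v$. Given $A$ and this list, $\pi$ is uniform among the permutations satisfying $\pi(v)\notin Z_v$ for all $v$.

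The distance between rows $\pi(v)$ and $\pi(v')$ of $\widehat P^{(0)}$ does not depend on $\pi$. The new neighborhoods are therefore $\pi(N_v)$, where the sets $N_v$ are determined by $A$, the list and the tie-breaking.

With probability tending to one, each vertex belongs to at most $2s$ initial sets. Fix up to $2s$ values of $\pi$. Any further value can be exchanged with at least $n-5s$ others without violating the constraints. Each possible value thus has conditional probability at most $1/(n-5s)$. On any $2s$ indices, the law of $\pi$ has density at most $e^{Cs^2/n}$ relative to a uniform injection.

Under a uniform injection, the average of $A$ over $\pi(N_v)\times\pi(N_{v'})$ has mean within $O(1/s)$ of the edge density. By bounded differences, a deviation of $\delta$ has probability at most $2e^{-cs\delta^2}$. A union bound with $\delta^2=C(s/n+\log n/s)=o(1)$ proves the claim for $\widehat P^{(1)}$. Bounded differences applies directly to $\widehat P^{(0)}$.

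If the density is bounded below, then $\|\widehat P^{(1)}-\widehat P^{(0)}\|_F/\|\widehat P^{(0)}\|_F=o(1)$, so the stopping rule is met. ∎
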